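# A Short Proof of the Generalization Bound for Next-Token-Prediction Pretraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2025) bound the excess risk of a decoder-only transformer trained by next-token prediction on $N$ sequences of $m$ mixing tokens. We prove their main theorem with three short lemmas and a union bound, and show that three of its five terms can be deleted. One inequality controls both the rounding of weights and the replacement of a token. Hardy's inequality then makes its constant independent of the sequence length.

The original statement leaves its leading constant unspecified. Ours is explicit and independent of $N$, $m$ and the confidence level, but it is exponential in the depth and in the bound on attention scores. Some growth of this kind is unavoidable: we show that the theorem is false with a constant polynomial in the weight and score bounds, including the constant obtained in the original appendix.

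## 1. Introduction

Most large language models are decoder-only models (DOMs) pre-trained by next-token prediction (NTP). A corpus of $N$ sequences of length $m$ supplies $Nm$ training samples, but samples from one sequence are dependent for two reasons. The tokens are correlated, and each token is reused in every later context.

Theorem 4.22 of Li et al. (2025) states that, for $\varphi$-mixing tokens, the parameter count $\Theta$ is nevertheless weighed against $Nm$ rather than $N$. Their argument uses two Rademacher complexities, a decomposition rule, a discrepancy measure and an entropy integral. It also builds nested covers of the activations of heads, blocks and networks. This suggests a question:

*Does the bound already follow from concentration for one model and a count of the models?*

It does. Up to a constant, masked attention with bounded scores spreads an error no more than a running average does. A running average fixes constant vectors, which controls a perturbation of the weights. It is also bounded on $\ell_2$, which controls a change of token. The contributions are as follows.

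- *One perturbation inequality.* Lemma 4.6 gives both a cover of the model class and the influence of every token.
- *An elementary proof of the bound.* Theorem 4.8 yields the inequality of Li et al. for mixing tokens and full contexts. Its only outside tools are Hoeffding's lemma and Hardy's inequality.
- *A correction to the constant.* Proposition 5.1 refutes the constant derived in the original appendix. Proposition 4.10 recovers a constant free of the weight and score bounds of the blocks under a stronger mixing hypothesis.

## 2. Related Work

**Generalization of NTP.** We know of no other proof of the theorem of Li et al. (2025). The closest argument is that of Kavian et al. (2026), who replace one token at a time and apply a bounded-differences inequality for Markov chains. They either pay a factor linear in the context length or use the mixing time of the contexts themselves. Our Theorem 4.8 and Proposition 4.10 parallel these two options, but Theorem 4.8 pays no context-length factor.

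Lotfi et al. (2024) use martingales to bound a risk conditioned on the training contexts. Zekri et al. (2024) use Marton couplings, and Yüksel & Flammarion (2025) study Markov data. Kong et al. (2026) and Cao et al. (2026) also treat approximation error.

**Stability and capacity of transformers.** Covering a network through its parameters is standard (Long & Sedghi, 2020). Edelman et al. (2022) use row-wise estimates for attention, and Furuya et al. (2026) obtain length-independent covers for causal models.

Hahn (2020) showed that one symbol has influence $\mathcal O(1/m)$ in soft attention, and Xiang (2026) gives a causal counterpart. Chowdhury (2026) describes causal attention at initialization by the running-average matrix. Duerinckx et al. (2026) use Hardy's inequality in a stability estimate for a kinetic model of attention. Our counterexample uses scores of size $\ln m$, the device by which Chiang & Cholak (2022) circumvent Hahn's bound.

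**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbf Z_j$ for row $j$ of $\mathbf Z$, and $\mathbf 1$ for the all-ones vector. Inequalities between vectors are entrywise.

## 3. Preliminaries

### 3.1. Problem Setting

The vocabulary has $n_v$ tokens, including a start token $\mathbf t_0$. The dataset $D$ consists of independent sequences $\mathbf X_1,\dots,\mathbf X_N$ with laws $\phi_1,\dots,\phi_N$. If these laws are random, we condition on them.

A sequence $\mathbf X=(\mathbf t_1,\dots,\mathbf t_m)$ gives the samples $\mathbf z_j=(\mathbf t_0,\dots,\mathbf t_j)$. A model $f$ maps a context to a probability vector and incurs the loss $\ell_f(\mathbf z_j)=\ell(f(\mathbf t_0,\dots,\mathbf t_{j-1}),\mathbf t_j)$. As in Li et al., set

$$
\hat{\mathcal L}_{\mathbf X}(f)=\frac1m\sum_{j=1}^m\ell_f(\mathbf z_j),\qquad
\hat{\mathcal L}(f)=\frac1N\sum_{i=1}^N\hat{\mathcal L}_{\mathbf X_i}(f),\qquad
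\mathcal L(f)=\mathbb E\,\hat{\mathcal L}(f).
$$

For any minimizer $\hat f$ of $\hat{\mathcal L}$ over the model class $\mathcal F$, the excess risk is $\mathcal E=\mathcal L(\hat f)-\min_{f\in\mathcal F}\mathcal L(f)$.

### 3.2. Decoder-only Models

There are $L$ blocks of width $d$, each with $H$ heads, and $d_k=d/H$. Row $j$ of $\mathbf Z^0\in\mathbb R^{m\times d}$ is a fixed embedding of $\mathbf t_{j-1}$ and its position. With $\Pi$ the row-wise normalization, block $l$ maps $\mathbf Z=\mathbf Z^{l-1}$ to $\mathbf Z^l$ by

$$
\mathbf Y=\Pi\Big(\mathbf Z+\sum_{h=1}^H\mathbf S_h\mathbf Z\mathbf W_{V_h}\mathbf W_{O_h}\Big),\qquad
\mathbf Z^l=\Pi\big(\mathbf Y+\mathrm{ReLU}(\mathbf Y\mathbf W_{\mathrm F1})\mathbf W_{\mathrm F2}\big).
$$

Row $j$ of $\mathbf S_h$ is the softmax, over $k\le j$, of the *scores* $a_{jk}=\langle\mathbf Z_j\mathbf W_{Q_h},\mathbf Z_k\mathbf W_{K_h}\rangle/\sqrt{d_k}$. The $j$-th prediction is the softmax of the *logits* $\mathbf Z^L_j\mathbf W^P$, where $\mathbf W^P\in\mathbb R^{d\times n_v}$.

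Query and key matrices are $d\times d_k$, value and output matrices are $d\times d$, and the feed-forward width is $4d$. With $\Theta=12Ld^2$, the blocks therefore have $L(10+2H)d^2\le\Theta H$ parameters.

## 4. Main Results

**Definition 4.1.** Finite-valued variables $x_1,\dots,x_m$ are *$\varphi$-mixing* if $|\Pr[E\mid E']-\Pr[E]|\le\varphi(k)$ whenever $E'$ has positive probability and is determined by $x_1,\dots,x_j$, and $E$ is determined by $x_{j+k},\dots,x_m$. We write $\Delta=1+4\sum_{k\ge1}\varphi(k)$.

**Assumption 4.2.** The tokens of each sequence are $\varphi$-mixing, with $\Delta<\infty$.

**Assumption 4.3.** The loss satisfies $|\ell|\le B_\ell$ and is $G_\ell$-Lipschitz in the prediction.

**Assumption 4.4.**

- $\mathcal F$ consists of all models with $\|\mathbf W^P\|_F\le R$ and $\|\mathbf W\|_F\le B_l$ for each matrix $\mathbf W$ of block $l$.
- For all these models and all inputs, the scores in block $l$ lie in $[-C_l,C_l]$.
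- $\Pi$ is $G_\pi$-Lipschitz. Its outputs and the rows of $\mathbf Z^0$ have norm at most $\sqrt d$.

These are Assumptions 4.2, 4.4 and 4.14 of Li et al., except that we need neither stationarity nor exponential mixing. The bound $R$ and the scale $\sqrt d$, which we state row by row, come from their Lemma C.7 and Appendix D. We normalize $B_l,G_\pi\ge1$; Remark 4.9 removes this convention from the main theorem. Put

$$
s_L=\prod_{l=1}^LG_\pi^2(1+B_l^2)\big(1+e^{C_l}B_l^2H\sqrt N\,md\big),\qquad
\tau_1=\ln\Big(1+s_L\sum_{l=1}^LB_l^2\Big).
$$

Their Theorem 4.22 asserts that, with probability at least $1-\delta$,

$$
\mathcal E\lesssim\mathcal O\Big(\sqrt{\frac{\Theta dH\tau_1}{Nm}}\Big)+G_\ell\sqrt{\frac{dn_v}{Nm}}
+B_\ell\Big(\sqrt{\frac{8\ln(4/\delta)}N}+\sqrt{\frac{C_{\varphi,r}\ln(2/\delta)}{2m}}+4\,\mathrm{disc}(U)\Big).\tag{1}
$$

Here $C_{\varphi,r}$ is a constant, and $\mathrm{disc}(U)\ge0$ measures how much the laws $\phi_i$ differ.

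### 4.1. Concentration Upper Bounds

The first lemma is a weighted form of a known inequality (Rio, 2000; Kontorovich & Ramanan, 2008). Appendix A gives a direct proof.

**Lemma 4.5.** *Let $x_1,\dots,x_m$ be $\varphi$-mixing. Suppose that changing the $k$-th argument of $F$ changes its value by at most $c_k$. Then, for all real $\lambda$,*

$$
\mathbb E\,e^{\lambda(F-\mathbb EF)}\le e^{\lambda^2\Delta^2\|c\|^2/8}.
$$

### 4.2. Capacity of Transformer-decoder Models

Let $\mathbf A$ be the running-average matrix, $(\mathbf Ax)_j=(x_1+\dots+x_j)/j$. With $\beta_l=HB_l^2e^{4C_l}$, define

$$
\boldsymbol\Lambda=\prod_{l=1}^LG_\pi^2(1+B_l^2)\big(\mathbf I+\beta_l(\mathbf I+\mathbf A)\big),\qquad
K=\prod_{l=1}^LG_\pi^2(1+B_l^2)(1+3\beta_l).
$$

We have $\mathbf A\mathbf 1=\mathbf 1$, and Hardy's inequality states that $\|\mathbf Ax\|\le2\|x\|$ (Hardy et al., 1952, Theorem 326). Hence, for every $m$,

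$$
\boldsymbol\Lambda\mathbf 1\le K\mathbf 1,\qquad\|\boldsymbol\Lambda\|_{\mathrm{op}}\le K.\tag{2}
$$

**Lemma 4.6** (Perturbation). *Let $u\ge0$. Take two models in $\mathcal F$ whose corresponding matrices in each block $l$ differ by at most $uB_l$ in Frobenius norm. Run them on any two inputs, and set $\eta^l_j=\|\mathbf Z^l_j-\tilde{\mathbf Z}^l_j\|+2u\sqrt d$. Then $\eta^L\le\boldsymbol\Lambda\eta^0$.*

Rounding the weights now gives a cover.

**Lemma 4.7** (Covering). *For $0<\epsilon\le1$ there is a set $\mathcal F_\epsilon\subseteq\mathcal F$ with*

$$
\ln|\mathcal F_\epsilon|\le6\Theta H\tau_1+(\Theta H+dn_v)\big(2+\ln(1/\epsilon)\big)
$$

*such that each $f\in\mathcal F$ has some $\tilde f\in\mathcal F_\epsilon$ with $|\ell_f-\ell_{\tilde f}|\le6G_\ell R\epsilon$ on every possible sample.*

Both lemmas are proved in Appendix B.

### 4.3. Generalization Bounds for DOMs

**Theorem 4.8.** *Under Assumptions 4.2–4.4, with probability at least $1-\delta$,*

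$$
\mathcal E\le\Gamma\sqrt{\frac{\Theta dH\tau_1}{Nm}}+B_\ell\sqrt{\frac{8\ln(2/\delta)}N},
\qquad
\Gamma=12\Delta K(B_\ell+2G_\ell R)\sqrt{1+\frac{n_v}{12LdH}}.
$$

*In particular, (1) holds with $\Gamma$ as its $\mathcal O$-constant, even with its second, fourth and fifth terms deleted.*

*Remark 4.9.* The constant $\Gamma$ is independent of $N$, $m$ and $\delta$. For given constants in the assumptions, it does not grow with $d$. Its last factor is below $\sqrt2$ for every model in the experiments of Li et al.

If some $B_l$ or $G_\pi$ is below one, use $\max(G_\pi,1)$ in $\boldsymbol\Lambda$ and $K$. The same proof then works with $\ln(3K\sqrt{dNm})$ in place of $\tau_1$. This quantity is $\mathcal O(\tau_1)$ uniformly in $N$, $m$ and $d$, so (1) still follows.

The factor $K$ pays for the reuse of tokens in later contexts. It is absent from the original appendix, whose Lemma B.4 treats the samples as if they mixed like the tokens. If that is assumed, $K$ disappears from our bound too.

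**Proposition 4.10.** *Suppose that the samples $\mathbf z_1,\dots,\mathbf z_m$ of each sequence are $\varphi$-mixing, and that Assumptions 4.3 and 4.4 hold. Then, for an absolute constant $c_0$, with probability at least $1-\delta$,*

$$
\mathcal E\le c_0\Delta\Big(G_\ell(1+R)\sqrt{\frac{\Theta H\tau_1+dn_v}{Nm}}+B_\ell\sqrt{\frac{\ln(2/\delta)}{Nm}}\Big).
$$

*Remark 4.11.* This gives (1) with constants depending only on $\Delta$, $G_\ell$ and $R$, and saves a factor $\sqrt d$ in the first term. The hypothesis is restrictive, however. With full contexts every sample contains $\mathbf t_1$, so $\varphi(k)\ge1/2$ for $k<m$ unless $\mathbf t_1$ is deterministic. It is natural when contexts are truncated to a fixed window, and the proof covers that case unchanged.

Theorem 4.8 and Proposition 4.10 are proved in Appendices C and D.

## 5. A Counterexample

Under token mixing alone, the factor $K$ cannot be dropped.

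**Proposition 5.1.** *For every $N$ and every even $m\ge4$, there is an instance of Assumptions 4.2–4.4 in which all tokens are i.i.d.,*

$$
L=H=G_\pi=G_\ell=B_\ell=R=1,\qquad n_v=8N+2,\qquad d=n_v^2,\qquad C_1=B_1^2=d^2\ln m,
$$

*and some empirical risk minimizer has $\mathcal E\ge1/40$ with probability at least $3/4$.*

The proof is in Appendix E. In this instance $\Delta=1$ and $\mathrm{disc}(U)=0$, and $\tau_1=\mathcal O(\ln m)$ for fixed $N$.

Take $\delta=1/2$. Suppose the factor in front of the $N^{-1/2}$ term of (1) is absolute, and the other constants are polynomials in $B_1$ and $C_1$, with coefficients depending arbitrarily on $d$ and $n_v$. As $m\to\infty$, the right side of (1) tends to an absolute multiple of $N^{-1/2}$. For large $N$ this is below $1/40$, so (1) is false with such constants.

*Remark 5.2.* In particular, the last display of Appendix D of Li et al. does not hold in general. Two steps leading to it fail.

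- Their Lemma B.4 uses a concentration bound that needs each token to have influence $\mathcal O(B_\ell/m)$. But a token can affect all later losses.
- Their Lemma B.5 treats the sign products $\varepsilon_i'\varepsilon_j''$ as independent. But the four products indexed by any two rows and two columns multiply to one.

## 6. Conclusion

The bound of Li et al. follows from rounding the weights and applying bounded differences. Both steps rest on one comparison of masked attention with a running average. The comparison needs bounded scores, and the counterexample shows that scores of order $\ln m$ can already remove the benefit of long sequences.

## 7. Future Work

We have not shown that the dependence of $\Gamma$ on depth or vocabulary size is necessary. The counterexample also uses a margin-type loss and a particular minimizer. It would be interesting to know whether gradient training with cross-entropy avoids this behavior.

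## References

- Cao, J., Gao, X.-S., and Yin, P. Two-sided excess-risk bounds and scaling properties for causal transformer pretraining. arXiv:2612.25899, 2026.
- Chiang, D. and Cholak, P. Overcoming a theoretical limitation of self-attention. *ACL*, 2022.
- Chowdhury, B. D. Lost in the middle at birth: An exact theory of transformer position bias. arXiv:2603.10123, 2026.
- Duerinckx, M., Geshkovski, B., and Rossi, S. Kinetic theory for transformers and the lost-in-the-middle phenomenon. arXiv:2605.09213, 2026.
- Edelman, B. L., Goel, S., Kakade, S., and Zhang, C. Inductive biases and variable creation in self-attention mechanisms. *ICML*, 2022.
- Furuya, T., de Hoop, M. V., and Peyré, G. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.
- Hahn, M. Theoretical limitations of self-attention in neural sequence models. *TACL*, 8, 2020.
- Hardy, G. H., Littlewood, J. E., and Pólya, G. *Inequalities*, 2nd ed. Cambridge University Press, 1952.
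- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 58, 1963.
- Kavian, M., Zaidi, A., and Sefidgaran, M. Information-theoretic analysis of next-token prediction under Markovian data. arXiv:2609.34731, 2026.
- Kong, I., Dexheimer, N., and Schmidt-Hieber, J. Generalization bounds for transformer-based next-token prediction in a language model. arXiv:2606.13280, 2026.
- Kontorovich, L. and Ramanan, K. Concentration inequalities for dependent random variables via the martingale method. *Ann. Probab.*, 36, 2008.
- Li, Z., Jiang, X., Liu, L., Zhang, X., Chen, H., and Zheng, F. On the generalization ability of next-token-prediction pretraining. *ICML*, PMLR 267, 2025.
- Long, P. M. and Sedghi, H. Generalization bounds for deep convolutional neural networks. *ICLR*, 2020.
- Lotfi, S., Kuang, Y., Amos, B., Goldblum, M., Finzi, M., and Wilson, A. G. Unlocking tokens as data points for generalization bounds on larger language models. arXiv:2407.18158, 2024.
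- Rio, E. Inégalités de Hoeffding pour les fonctions lipschitziennes de suites dépendantes. *C. R. Acad. Sci. Paris*, 330, 2000.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Xiang, S. A conditional no-hair theorem for transformers: How language models forget their prompt. arXiv:2610.24133, 2026.
- Yüksel, O. K. and Flammarion, N. On the sample complexity of next-token prediction. *AISTATS*, 2025.
- Zekri, O., Odonnat, A., Benechehab, A., Bleistein, L., Boullé, N., and Redko, I. Large language models as Markov chains. arXiv:2410.02724, 2024.

# Appendix

## Outline of the Appendix

Appendices A–C form the whole proof of Theorem 4.8. Appendices D and E prove the two complementary propositions.

We use Hoeffding's lemma (Hoeffding, 1963): a centered variable $X$ confined to an interval of length $w$ satisfies $\mathbb Ee^{\lambda X}\le e^{\lambda^2w^2/8}$.

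## A. Proof of Lemma 4.5

Fix a value $a$ of $x_{\le j}$ with positive probability. Replacing $x_{j+1},x_{j+2},\dots$ in turn by fixed symbols gives

$$
F(a,x_{>j})=\text{const}+\sum_{k>j}D_k(x_k,\dots,x_m),\qquad|D_k|\le c_k.
$$

Conditioning on $x_{\le j}=a$ changes $\mathbb ED_k$ by at most $2c_k\varphi(k-j)$. The unconditional mean $\mathbb EF(a,x_{>j})$ changes by at most $c_j$ when $a_j$ changes. So, given $x_{<j}$, the variable $\mathbb E[F\mid x_{\le j}]$ lies in an interval of length

$$
w_j=c_j+4\sum_{k>j}\varphi(k-j)\,c_k.
$$

Applying Hoeffding's lemma to the successive increments of this martingale gives $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2\|w\|^2/8}$. The vector $w$ is a combination of shifts of $c$ with total weight at most $\Delta$, so $\|w\|\le\Delta\|c\|$. ∎

## B. Capacity of DOMs

The derivative of $p=\mathrm{softmax}(a)$ in a direction $v$ has entries $p_k(v_k-\sum_ip_iv_i)$. Integrating along a segment gives

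$$
\|\mathrm{softmax}(a)-\mathrm{softmax}(\tilde a)\|_1\le2\sum_kq_k|a_k-\tilde a_k|,\tag{3}
$$

where the probability vector $q$ is the mean of the softmax over that segment. In particular, moving every logit by at most $x$ moves the loss by at most $2G_\ell x$.

### B.1. Proof of Lemma 4.6

The factors of $\boldsymbol\Lambda$ have nonnegative entries, so it suffices to treat one block. Drop the index $l$ from its constants and write $\eta=\eta^{l-1}$.

Let $r\le\sqrt d$ be the largest norm of an input row of this block, over all models and inputs. Take $\mathbf W_Q=\mathbf W_K$ of rank one and norm $B$, aligned with such a row. Its score with itself is $B^2r^2/\sqrt{d_k}$, so

$$
B^2r^2/\sqrt{d_k}\le C.\tag{4}
$$

**Step 1: one head.** A product of two weight matrices has operator norm at most $B^2$, and differs between the two models by at most $2uB^2$. Hence the values $v_k=\mathbf Z_k\mathbf W_V\mathbf W_O$ and the scores satisfy

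$$
\|\tilde v_k\|\le B^2r,\qquad\|v_k-\tilde v_k\|\le B^2\eta_k,\qquad
|a_{jk}-\tilde a_{jk}|\le\frac{B^2r}{\sqrt{d_k}}(\eta_j+\eta_k).
$$

Let $p$ and $\tilde p$ be the attention weights in row $j$. A softmax of $j$ scores in $[-C,C]$ has entries at most $e^{2C}/j$. This applies both to $p$ and to the vector $q$ in (3). By (3) and (4), row $j$ of the head's output therefore changes by at most

$$
\begin{aligned}
\sum_{k\le j}p_k\|v_k-\tilde v_k\|+B^2r\|p-\tilde p\|_1
&\le B^2e^{2C}(\mathbf A\eta)_j+2CB^2e^{2C}\big(\eta_j+(\mathbf A\eta)_j\big)\\
&\le B^2e^{4C}\big((\mathbf I+\mathbf A)\eta\big)_j .
\end{aligned}
$$

**Step 2: the rest of the block.** Put $\zeta_j=\|\mathbf Y_j-\tilde{\mathbf Y}_j\|+2u\sqrt d$. Summing over heads, adding the residual and using $G_\pi\ge1$ gives

$$
\zeta\le G_\pi\big(\mathbf I+\beta(\mathbf I+\mathbf A)\big)\eta.
$$

Row $j$ of $\mathrm{ReLU}(\mathbf Y\mathbf W_{\mathrm F1})\mathbf W_{\mathrm F2}$ changes by at most $B^2\|\mathbf Y_j-\tilde{\mathbf Y}_j\|+2uB^2\sqrt d=B^2\zeta_j$. Hence $\eta^l\le G_\pi(1+B^2)\zeta$. ∎

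### B.2. Proof of Lemma 4.7

**Step 1: one matrix.** Take a matrix with $n$ entries and Frobenius norm at most $B$. Round its entries toward zero to multiples of $uB/\sqrt n$. The matrix stays in its ball and moves by at most $uB$. Its integer coordinates $z$ satisfy $\|z\|_1\le n/u$ by Cauchy–Schwarz. So the number of possible results is at most

$$
\sum_{z\in\mathbb Z^n}e^{\,n-u\|z\|_1}\le\big(e(1+2/u)\big)^n.
$$

**Step 2: accuracy.** Round the block matrices with $u=\epsilon/(K\sqrt d)$. On a common input $\eta^0=2u\sqrt d\,\mathbf 1$, so Lemma 4.6 and (2) show that each row of $\mathbf Z^L$ moves by at most $2\epsilon$.

Round $\mathbf W^P$ with $u=\epsilon\sqrt{n_v/d}$, so that each entry moves by at most $R\epsilon/d$. Rows of $\mathbf Z^L$ have $\ell_1$-norm at most $d$. In total, each logit moves by at most $3R\epsilon$, and each loss by at most $6G_\ell R\epsilon$.

**Step 3: counting.** Since $1+x/\epsilon\le(1+x)/\epsilon$ for $x\ge0$, the set $\mathcal F_\epsilon$ of rounded models satisfies

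$$
\ln|\mathcal F_\epsilon|\le(\Theta H+dn_v)\big(1+\ln(1/\epsilon)\big)+\Theta H\ln(1+2K\sqrt d)+dn_v\ln\big(1+2\sqrt{d/n_v}\big).
$$

The last term is at most $2d\sqrt{dn_v}\le d^2+dn_v\le\Theta H+dn_v$.

For the middle term, put $x_l=e^{C_l}B_l^2H$. Then $1+3\beta_l\le1+3x_l^4\le(1+x_l)^5$, so $K\le s_L^5$. Also $s_L\ge2\sqrt N\,md$ and $\tau_1\ge\ln(1+s_L)$. Therefore

$$
\ln(1+2K\sqrt d)\le6\tau_1,\qquad\tau_1\ge\max\{1,\ln\sqrt{Nm}\},\tag{5}
$$

and the lemma follows. ∎

## C. Proof of Theorem 4.8

Write $\sigma=\Delta K(B_\ell+2G_\ell R)\sqrt d$ and $V=\Theta H+dn_v$.

**Step 1: one model.** Fix $f$ and replace the token $\mathbf t_k$. This changes one target, at a cost of at most $2B_\ell$. If $k<m$, it also moves row $k+1$ of $\mathbf Z^0$ by at most $2\sqrt d$. By Lemma 4.6 with $u=0$, the logits at position $j$ then move by at most $2R\sqrt d\,\boldsymbol\Lambda_{j,k+1}$. So $\hat{\mathcal L}_{\mathbf X}(f)$ changes by at most

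$$
c_k=\frac1m\Big(2B_\ell+4G_\ell R\sqrt d\,(\boldsymbol\Lambda^\top\mathbf 1)_{k+1}\Big),
$$

where the second summand is absent for $k=m$.

By (2), $\|\boldsymbol\Lambda^\top\mathbf 1\|\le K\sqrt m$, and hence $\Delta\|c\|\le2\sigma/\sqrt m$. To each sequence we may apply either Lemma 4.5 or, since $|\hat{\mathcal L}_{\mathbf X}|\le B_\ell$, Hoeffding's lemma. Independence of the sequences gives

$$
\mathbb E\,e^{\lambda(\hat{\mathcal L}(f)-\mathcal L(f))}\le e^{\lambda^2\nu^2/(2N)},\qquad\nu=\min\{\sigma/\sqrt m,\,B_\ell\}.
$$

**Step 2: union bound.** Take $\epsilon=(Nm)^{-1/2}$. Lemma 4.7 and (5) give $\ln|\mathcal F_\epsilon|\le9V\tau_1$. By Chernoff's bound, with probability at least $1-\delta$,

$$
\max_{\mathcal F_\epsilon}|\hat{\mathcal L}-\mathcal L|\le\nu\sqrt{\frac{18V\tau_1+2\ln(2/\delta)}N}.
$$

Passing from $\mathcal F_\epsilon$ to $\mathcal F$ adds at most $12G_\ell R\epsilon\le6\sigma\epsilon$. Since $\mathcal E\le2\sup_{\mathcal F}|\hat{\mathcal L}-\mathcal L|$,

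$$
\mathcal E\le\frac{\sigma\big(12+\sqrt{72V\tau_1}\big)}{\sqrt{Nm}}+B_\ell\sqrt{\frac{8\ln(2/\delta)}N}.
$$

Finally, $V\tau_1\ge12$ and $\sqrt{12}+\sqrt{72}<12$. So the first term is at most $12\sigma\sqrt{V\tau_1/(Nm)}=\Gamma\sqrt{\Theta dH\tau_1/(Nm)}$. ∎

## D. Proof of Proposition 4.10

We use Dudley's inequality (Vershynin, 2018, Theorem 8.1.6). Suppose a separable process satisfies $\mathbb Ee^{\lambda(X_f-X_{\tilde f})}\le e^{\lambda^2\kappa^2\rho(f,\tilde f)^2/2}$ for all $\lambda$, where $\rho$ is a pseudometric with covering numbers $\mathcal N(a)$. Then, with probability at least $1-\delta$, $\sup|X_f-X_{\tilde f}|$ is at most an absolute constant times

$$
\kappa\Big(\int_0^{\operatorname{diam}\rho}\sqrt{\ln\mathcal N(a)}\,da+\operatorname{diam}\rho\,\sqrt{\ln(2/\delta)}\Big).
$$

Take $X_f=\mathcal L(f)-\hat{\mathcal L}(f)$ and $\rho(f,\tilde f)=\max_{\mathbf z}|\ell_f(\mathbf z)-\ell_{\tilde f}(\mathbf z)|$. Apply Lemma 4.5 to the samples of each sequence, with $c_k=2\rho(f,\tilde f)/m$. This gives the hypothesis with $\kappa=\Delta/\sqrt{Nm}$.

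The diameter is at most $2\min\{B_\ell,G_\ell\}$. Substituting $a=6G_\ell(1+R)\epsilon$ bounds the integral by $6G_\ell(1+R)\int_0^1\sqrt{\ln|\mathcal F_\epsilon|}\,d\epsilon$. By Lemma 4.7, this is at most an absolute constant times $G_\ell(1+R)\sqrt{\Theta H\tau_1+dn_v}$. The claim follows because $\mathcal E\le\sup|X_f-X_{\tilde f}|$. ∎

## E. Proof of Proposition 5.1

**Step 1: the instance.** The vocabulary consists of $\mathbf t_0$, one common token and $8N$ rare tokens. Each token of a sequence is independently the common token with probability $1-1/m$, and otherwise a uniformly chosen rare token. The loss penalizes confident mistakes:

$$
\ell(p,\mathbf t)=\Big(\max_{\mathbf t'\ne\mathbf t}p_{\mathbf t'}-\tfrac12\Big)_+.
$$

It is bounded by one and is 1-Lipschitz. The model with $\mathbf W^P=0$ has zero loss, so $\min\mathcal L=0$.

Let $\Pi(x)=x/\sqrt{1+\|x\|^2/d}$, which is the normalization in Lemma C.7 of Li et al. with $\xi=1$. It is 1-Lipschitz, and $\Pi(\Pi(x))=x/\sqrt{1+2\|x\|^2/d}$.

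Choose orthonormal row vectors $b$, $y$ and $w_{\mathbf t}$, the last one for each token. Embed $\mathbf t$ as $b+w_{\mathbf t}$. One may add any positional code that is orthogonal to these vectors and keeps the row norms at most $d^{1/4}$, for example zero. Every model in $\mathcal F$ then has scores bounded by $B_1^2=C_1$.

**Step 2: a minimizer.** Let $S$ be the set of rare tokens absent from $D$. Put $w=\sum_{\mathbf t\in S}w_{\mathbf t}$ and $\gamma^2=\sqrt d\ln m$, and take

$$
\mathbf W_Q=\gamma\,b^\top b,\qquad\mathbf W_K=\gamma\,w^\top b,\qquad
\mathbf W_V=w^\top y,\qquad\mathbf W_O=2\sqrt d\,y^\top y.
$$

Set the feed-forward weights to zero. Let $\mathbf W^P$ have the column $y^\top$ for $\mathbf t_0$ and zeros elsewhere. Since $\|w\|\le\sqrt d$, all block matrices have norm at most $B_1=d\sqrt{\ln m}$.

The score of a key is $\ln m$ if its token lies in $S$, and zero otherwise. The head outputs $\alpha y$, where $\alpha$ is $2\sqrt d$ times the attention mass on $S$. On the training data $\alpha=0$, so every prediction is uniform. The empirical risk is zero, and the model is a minimizer.

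**Step 3: its risk.** If a context contains a token of $S$, the attention mass on $S$ is at least $1/2$, so $\alpha\ge\sqrt d$. The logit of $\mathbf t_0$ is then at least

$$
\frac{\alpha}{\sqrt{1+2(d+\alpha^2)/d}}\ge\sqrt{d/5}=n_v/\sqrt5\ge\ln(3n_v),
$$

because $n_v\ge10$. All other logits vanish, so $\mathbf t_0$ receives probability at least $3/4$. It is never the target, so the loss is at least $1/4$.

The expected number of rare occurrences in $D$ is $N$. By Markov's inequality, $|S|\ge4N$ with probability at least $3/4$. On that event, a fresh sequence meets $S$ in its first half with probability at least

$$
1-\Big(1-\frac1{2m}\Big)^{m/2}\ge1-e^{-1/4}>\frac15.
$$

Every prediction in its second half then has loss at least $1/4$. Hence $\mathcal E\ge\frac15\cdot\frac12\cdot\frac14=\frac1{40}$. ∎
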